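# No Risk Attitude Beats the Regret Rate of K-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-learning explores by scoring each action with an upper bound on the exponential utility of its optimal Q-value. Its Bayes regret bound of $\tilde O(L\sqrt{SAT})$, for horizon $L$, $S$ states, $A$ actions and $T$ timesteps, is a factor $\sqrt L$ above the minimax rate. We show that this gap survives exact computation, any choice of temperature, and any change of utility function. Give an agent the exact posterior of every optimal Q-value, and require only that it never put probability above one half on a stochastically dominated action. We construct a prior, of the kind assumed by K-learning, under which every such agent has Bayes regret $\tilde\Omega(L\sqrt{SAT})$, while Thompson sampling has Bayes regret $\tilde O(\sqrt{SAT})$. The lower bound is tight for this class of agents up to log factors.

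## 1 Introduction and related work

A natural way to explore is to summarize the posterior of each optimal Q-value by an optimistic score and to favor actions with high scores. O'Donoghue [1] takes the score to be the certainty equivalent under an exponential utility. His algorithm, K-learning, bounds this score by dynamic programming and follows a Boltzmann policy over the bounds (see also [2]).

The resulting guarantee is $\tilde O(L\sqrt{SAT})$, whereas the minimax rate is $\sqrt{LSAT}$ [3]. Up to logarithms and lower-order terms, the minimax rate is attained by Bernstein bonuses [4], inverse-count bonuses [5], recursive one-step quantiles [6] and, in Bayes regret, Thompson sampling [7].

It is tempting to blame the gap on approximation. Osband and Van Roy [8] suggested that optimism based on a coherent account of uncertainty, although perhaps intractable, should do as well as posterior sampling. In this work we show that this fails for every monotone score of the exact posterior of an optimal Q-value, including expected utilities and quantiles.

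The closest negative results concern particular rules. Janz et al. [9] show that independent sampling from symmetric Q-value distributions with a common center can take exponential time. Tarbouriech et al. [10] show the same for sampling each action with its marginal probability of being optimal. We borrow their observation that an agent which tosses a coin at each of $k$ steps rarely completes all of them. Their examples do not obstruct risk-seeking agents, which can prefer the uncertain action.

Lower bounds for classes of optimistic algorithms [11, 12] concern instance-dependent logarithmic regret, and those for Boltzmann exploration [13] concern empirical means in bandits. To our knowledge, the best worst-case lower bound previously available for the class studied here is the general $\Omega(\sqrt{LSAT})$.

Our main tool comes from decision theory. Pomatto, Strack and Tamuz [14] and Mu et al. [15] showed that independent background risk can turn a ranking by means into a ranking by stochastic dominance. Their background risk is fixed. Ours is the agent's own bounded uncertainty about the rest of the episode, and it must keep the right shape however the agent collects data. We generate it with trees ending in winning and losing states, as in [3].

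### 1.1 Summary of main results

- Every agent that respects stochastic dominance between posterior Q-values has worst-case Bayes regret $\tilde\Omega(L\sqrt{SAT})$. On the same prior, Thompson sampling is better by a factor of $L$, up to logarithms (Theorem 1).
- The Boltzmann policy over exact certainty equivalents belongs to this class and matches the lower bound up to logarithms (Theorem 2).
- K-learning itself has worst-case Bayes regret $\Omega(L\sqrt{SAT\log A})$ under every rule for choosing its temperature (Theorem 3).

## 2 Markov decision processes

We use the setting of [1]. The states are split into $L$ layers, with $S$ states in total and $A\ge2$ actions at each. An episode starts in the first layer at a state drawn from $\rho$, and it advances one layer per step. Action $a$ at state $s$ has mean reward $\mu(s,a)$ and transition vector $P(\cdot\mid s,a)$.

We write $V^\pi$ for the value of policy $\pi$, and $V^\star,Q^\star$ for the optimal values. A state determines its layer, so we omit layer subscripts.

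### 2.1 Regret

The MDP is drawn from a known prior $\phi$. Before episode $t$ the agent chooses a Markov policy $\pi^t$, using the history $\mathcal F_t$ and possibly private randomness. Over $N$ episodes, or $T=NL$ timesteps, its Bayes regret is
$$\mathcal{BR}_\phi(T)=\mathbb E\sum_{t=1}^N\mathbb E_{s\sim\rho}\big(V^\star(s)-V^{\pi^t}(s)\big).$$
We write $\mathbb P^t,\mathbb E^t$ for conditioning on $\mathcal F_t$, and $n^t(s,a)$ for the visit count before episode $t$. Thompson sampling draws an MDP from the posterior before each episode and follows its optimal policy.

## 3 Agents that respect dominance

This section defines the class of agents and the hard prior, and then states the results. The proofs are in the appendix. We work under the assumption of [1], in the following form.

**Assumption 1.** The mean rewards and transition vectors are mutually independent. Mean rewards lie in $[0,1]$. Reward noise is additive and independent, with a known $\sigma$-sub-Gaussian law, $\sigma>0$. Each transition vector is Dirichlet with nonnegative parameters summing to at least one.

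A zero parameter rules out a successor, so known deterministic transitions are allowed.

### 3.1 Utility functions and stochastic dominance

Action $b$ is *dominated* at state $s$ in episode $t$ if there are an action $a$ and a margin $\delta>0$ such that
$$\mathbb P^t\big(Q^\star(s,a)\le y\big)\le\mathbb P^t\big(Q^\star(s,b)+\delta\le y\big)\quad\text{for all }y\in\mathbb R.$$
An agent *respects dominance* if $\pi^t(s,b)\le1/2$ whenever $b$ is dominated.

A dominated action scores strictly below the action dominating it under every quantile and every strictly increasing expected utility. In particular, this holds for the certainty equivalent
$$\mathcal Q^t(s,a)=\tau\log\mathbb E^t\exp\big(Q^\star(s,a)/\tau\big).$$
Greedy, $\varepsilon$-greedy and Boltzmann policies over any such score therefore respect dominance. The score and the temperature may depend arbitrarily on the state, the history, the prior and $T$. The class also contains the exact-posterior versions of Bayes-UCB [16] and of independent Q-value sampling [17].

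### 3.2 Background risk

The following heuristic explains the construction. Consider a lottery that pays one unit with small probability and costs more than its mean. Declining has the higher mean but does not dominate, so a sufficiently risk-seeking agent will try the lottery.

Now add the same independent variable to both choices. The prize is hidden wherever the density of that variable changes slowly over one unit. For a Gaussian of variance $g$, this holds out to about $g$ units. Farther out, we hide the prize behind an exit option that is available only after declining. With $g$ lotteries in sequence, the exits must be staggered by one unit each, so a range of $g$ units is just enough.

An agent that spreads $N$ episodes over $SA$ gambles with stakes of order $L$ is left with uncertainty of order $L\sqrt{SA/N}$. The unit can therefore be worth $J\approx L\sqrt{SA/(Ng)}$. With $g\approx L$, ignoring the prizes costs about $NgJ\approx L\sqrt{SAT}$.

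### 3.3 The hard prior

Let $\lambda=\log(SA)$ and $\epsilon=\lambda^{-1/2}$, and let $\gamma>0$ be a small universal constant. Set
$$k=\lceil9\lambda\rceil,\quad \eta=\frac1{4k},\quad h=\Big\lfloor\frac L3\Big\rfloor,\quad g=\Big\lfloor\frac h{k+1}\Big\rfloor,\quad p=\frac\gamma{\lambda^3},$$
$$M=A\Big\lfloor\frac S{20}\Big\rfloor,\quad m=\Big\lceil\frac{2\lambda^2N}M\Big\rceil,\quad J=\frac h{160\sqrt{gm}}.$$
A *payoff* of $x$ means a mean reward of $1/2+Jx$. Unspecified payoffs are zero, and reward noise is standard Gaussian. All transitions except the gambles below are deterministic and known.

**Blocks.** An episode begins with $g$ blocks of $k+1$ layers each, visited in the order $g,g-1,\dots,1$. Block $j$ is entered at the first of $k$ consecutive *lock* states.

- At a lock state one action, *push*, has payoff $-2\eta$ and advances along the lock.
- The $k$th push *opens* the lock. It earns an additional payoff $B_j$ and leads, through one intermediate state, to the next block. The unknown parameters $B_j$ are independent Bernoulli$(p)$.
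- Every other action at a lock state enters a bypass lane, which ends at a *fork* in the last layer of the block.
- At the fork one action *exits*, and the others lead to the next block.

Opening lock $j$ thus has net payoff $B_j-1/2$ and skips that block's fork. Exiting pays 1 and enters a lane that pays a further 1 alongside each remaining block. An exit from block $j$ therefore collects $j$ in total.

**Pools.** Block 1 is followed by a binary tree leading to pools 1 and 2. The exit lane is followed by a binary tree leading to pool 3. Each pool consists of $\lfloor S/20\rfloor$ states in layer $L-h$, and its $M$ state-action pairs are called *gambles*.

Gamble $i$ is won with unknown probability $(1+\zeta_i/\sqrt m)/2$. These probabilities are independent $\mathrm{Beta}(m+1,m+1)$, so $\zeta_i$ has density
$$f_0(\zeta)=f_0(0)(1-\zeta^2/m)^m,\qquad|\zeta|\le\sqrt m.$$
Winning or losing in pool $\nu$ leads to a lane with total payoff $b_\nu\pm w_\nu\sqrt m$, spread evenly over the last $h$ steps. The gamble is therefore worth $X_i=b_\nu+w_\nu\zeta_i$. Define $\theta>0$ by $f_0(\theta)=\epsilon/(10M)$, and take the following values.

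| Pool | $w_\nu$ | $b_\nu$ | Where it hides the prize |
|---|---|---|---|
| 1 | $600\lambda^{3/2}$ | $-(\theta+3\epsilon)w_1$ | bulk and lower tail |
| 2 | $10\sqrt g$ | $-3\sqrt\lambda\,w_2$ | upper tail, up to $3g$ |
| 3 | $40\sqrt g$ | $-2g$ | beyond $3g$ |

### 3.4 Regret analysis

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. Suppose that $S\ge20L$, $L\ge C\log^4(SA)$ and $N\ge LSA$. Then the prior of Section 3.3 satisfies Assumption 1 with $\sigma=1$, and under it:*

*(i) every agent that respects dominance has*
$$\mathcal{BR}_\phi(T)\ge\frac{c\,L\sqrt{SAT}}{\log^{9/2}(SA)};$$

*(ii) Thompson sampling has $\mathcal{BR}_\phi(T)=O\big(\sqrt{SAT}\log^{3/2}(SA)\big)$.*

The condition $N\ge LSA$ is exactly the range in which $L\sqrt{SAT}\le T$. The main step is to show that pushing stays dominated throughout learning. The agent then almost never opens a lock, although about $pg$ locks are profitable.

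The rate in (i) cannot be raised.

**Theorem 2.** *Under Assumption 1, the policy $\pi^t(s,a)\propto\exp(\mathcal Q^t(s,a)/\tau)$ with $\tau=\sqrt{(\sigma^2+L^2)SA/T}$ respects dominance and satisfies*
$$\mathcal{BR}_\phi(T)\le6\sqrt{(\sigma^2+L^2)SAT}\,\log(2SAN).$$

The proof follows [1] with one change. That paper treats the posterior of a mean reward as sub-Gaussian with variance proxy $\sigma^2/n$. This can fail for two-point priors such as ours, so we use an averaged bound.

K-learning replaces $\mathcal Q^t$ by the solution of
$$K^t(s,a)=\mathbb E^t\mu(s,a)+\frac{\sigma^2+(L-l)^2}{2\tau_t(n^t(s,a)\vee1)}+\sum_{s'}\mathbb E^tP(s'\mid s,a)\,\tau_t\log\sum_{a'}e^{K^t(s',a')/\tau_t},$$
where $l$ is the layer of $s$, and plays $\pi^t\propto\exp(K^t/\tau_t)$. These scores need not respect dominance, so we treat them with a separate and simpler example.

**Theorem 3.** *Let $L\ge3$, $S\ge2L$ and $N\ge L^3SA\log A$. There is a prior satisfying Assumption 1 under which K-learning, with any history-dependent temperatures $\tau_t>0$, has*
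$$\mathcal{BR}_\phi(T)\ge\tfrac1{148}L\sqrt{SAT\log A}.$$

## 4 Conclusions

Up to logarithms, $L\sqrt{SAT}$ is the best worst-case rate for agents that respect dominance between posterior Q-values, and the exponential utility already attains it. An agent with a better rate must sometimes favor an action that every increasing utility would reject. Marginal posteriors mix the uncertainty that separates two actions with uncertainty that the actions share, and the shared part can mask the rest. Thompson sampling avoids this by comparing actions within one sampled MDP.

As is usual for worst-case bounds, our prior depends on $T$. It also makes most transitions known, and we have not optimized constants or logarithms. Whether the same gap occurs under a fixed prior with full support remains open.

## References

[1] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021. arXiv:1807.09647.

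[2] B. O'Donoghue, I. Osband, C. Ionescu. Making sense of reinforcement learning and probabilistic inference. ICLR, 2020.

[3] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[4] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[5] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[6] D. Tiapkin et al. From Dirichlet to Rubin: optimistic exploration in RL without bonuses. ICML, 2022.

[7] T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[8] I. Osband, B. Van Roy. On optimistic versus randomized exploration in reinforcement learning. arXiv:1706.04241, 2017.

[9] D. Janz et al. Successor uncertainties: exploration and uncertainty in temporal difference learning. NeurIPS, 2019.

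[10] J. Tarbouriech, T. Lattimore, B. O'Donoghue. Probabilistic inference in reinforcement learning done right. NeurIPS, 2023.

[11] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[12] C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.

[13] N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu. Boltzmann exploration done right. NeurIPS, 2017.

[14] L. Pomatto, P. Strack, O. Tamuz. Stochastic dominance under independent noise. Journal of Political Economy, 2020.

[15] X. Mu, L. Pomatto, P. Strack, O. Tamuz. Background risk and small-stakes risk aversion. American Economic Review: Insights, 2024.

[16] E. Kaufmann, O. Cappé, A. Garivier. On Bayesian upper confidence bounds for bandit problems. AISTATS, 2012.

[17] R. Dearden, N. Friedman, S. Russell. Bayesian Q-learning. AAAI, 1998.

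[18] M. Bagnoli, T. Bergstrom. Log-concave probability and its applications. Economic Theory, 2005.

## A Appendix

We first prove Theorem 1(i), using three lemmas that follow it. The constant $\gamma$ is fixed in the proof of Lemma 2, and $C$ is then taken sufficiently large. Since $SA\ge L\ge C\lambda^4$, this makes both $\lambda$ and $g/\lambda^3$ as large as we need.

The definitions give
$$\frac L{30\lambda}\le g\le \frac L\lambda\le e^\lambda,\qquad \frac{SA}{40}\le M\le\frac{SA}{20},\qquad m\ge40\lambda^2L,\qquad w_2\ge5w_1,$$
$$NJ^2=\Theta(LSA/\lambda),\qquad NJ^2\le e^{2\lambda},\qquad NJ=\Theta\big(\sqrt{SAT/\lambda}\big).\tag{1}$$
Integrating $(1-\zeta^2)^+\le(1-\zeta^2/m)^m\le e^{-\zeta^2}$ shows that $1/2\le f_0(0)\le3/4$. Hence $\theta^2\le\log(10M/\epsilon)\le2\lambda$, and so $\theta+4\epsilon\le2\sqrt\lambda$.

The likelihood factorizes, so all the $\zeta_i$ and $B_j$ are independent under every posterior. Let $Z$ be the largest $X_i$ in pools 1 and 2, and let $X$ be the largest in pool 3.

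Suppose gamble $i$ has been played $n_i$ times, with wins minus losses equal to $D_i$. Put
$$\kappa_i=2+n_i/m,\qquad\hat\zeta_i=\sqrt m\,D_i/(2m+n_i).$$
By Lemma 3, $\hat\zeta_i$ is its posterior mode. Call the gamble *light* if $n_i\le2N/M$. One gamble is played per episode, so every pool always contains at least $M/2$ light gambles.

Call a history *regular* if:

- **(R1)** $\hat\zeta_i\le\theta+2\epsilon$ for every gamble in pools 1 and 2;
- **(R2)** $|D_i|\le3\epsilon\sqrt m$ for every light gamble;
- **(R3)** $\mathbb P^t(B_j=1)\le2p$ for every $j$.

**Proof of Theorem 1(i).** We begin by checking that the prior is valid. Payoffs in the blocks lie in $[-1,1]$, and $J\le1/2$. Since $|b_\nu|\le2g\le w_3\sqrt m$, each payoff in the final lanes has absolute value at most $2w_3\sqrt m/h=1/(2J)$. Thus all mean rewards lie in $[0,1]$.

The trees have at least $h-1\ge\log_2S$ steps available. A tree with $n$ leaves needs $\lceil n/2^i\rceil$ states at height $i$. The construction therefore uses at most $6L+6\lfloor S/20\rfloor\le S$ states, and we add unreachable states to obtain exactly $S$.

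Now fix an agent that respects dominance. Generate in advance the outcome sequence of every gamble and the reward sequence of every final push. Let $t^\ast$ be the first episode whose history is not regular, or $N+1$ if there is none. Consider six events.

$E_1$: *All $|\zeta_i|\le2\sqrt\lambda$.* By Lemma 3(b) and symmetry, this fails with probability at most $6Me^{-4\lambda}\le e^{-3\lambda}$.

$E_2$: *$\mathbb E^t\zeta_i\le\theta+\epsilon$ for all $t\le N$ and all $i$ in pools 1 and 2.* Lemma 3(b) gives
$$\mathbb E(\zeta_i-\theta)^+\le f_0(\theta)\int_0^\infty xe^{-x^2}dx=f_0(\theta)/2.$$
Apply Doob's inequality to the submartingale $(\mathbb E^t\zeta_i-\theta)^+$. The failure probability is at most $2Mf_0(\theta)/(2\epsilon)=1/10$.

$E_3$: *For every gamble and every $n\le2N/M$, its first $n$ outcomes satisfy $|D_i-n\zeta_i/\sqrt m|\le2\epsilon\sqrt m$.* Since $2N/M\le m/\lambda^2$, Hoeffding's maximal inequality bounds the failure probability by $6Me^{-2\lambda}\le e^{-\lambda}$.

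$E_4$: *At most $Ne^{-4\lambda}$ lock openings occur before episode $t^\ast$.* By Lemma 1, every push is dominated in those episodes. Each lock is therefore opened with conditional probability at most $2^{-k}\le e^{-6\lambda}$ per episode. Markov's inequality bounds the failure probability by $ge^{-2\lambda}\le e^{-\lambda}$.

$E_5$: *For every $j$ and every $n\le Ne^{-4\lambda}$, the first $n$ openings of lock $j$ give a likelihood ratio of at most 2 in favor of $B_j=1$.* Given $B_j$, the log-likelihood ratio is a random walk whose steps have mean $\pm J^2/2$ and variance $J^2$. Here $nJ^2\le e^{-2\lambda}$ by (1). Kolmogorov's inequality, at deviation $1/2$, bounds the failure probability by $4ge^{-2\lambda}\le4e^{-\lambda}$.

$E_6$: *$\sum_jB_j\ge gp/2$.* By Chebyshev's inequality, this fails with probability at most $4/(gp)\le1/10$.

All six events hold together with probability at least $1/2$. Suppose that they do, and that $t^\ast\le N$. At episode $t^\ast$:

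- $E_2$ and Lemma 3(a) give $\hat\zeta_i\le(1+1/m)(\theta+\epsilon)\le\theta+2\epsilon$, which is (R1).
- $E_1$ and $E_3$ give $|D_i|\le(2\lambda^{-3/2}+2\epsilon)\sqrt m\le3\epsilon\sqrt m$ for light gambles, which is (R2).
- $E_4$ and $E_5$ give (R3).

This contradicts the definition of $t^\ast$. Hence $t^\ast=N+1$, and by $E_4$ at least $N/2$ episodes contain no opening.

Define the *worth* of an episode as its total payoff before the gamble plus the value $X_i$ of the chosen gamble. The Bayes regret is $J$ times the expected sum of the differences between optimal and actual worth. Each difference is nonnegative. On $E_1$,
$$\min_{\text{pool }1}X_i\ge-4\sqrt\lambda\,w_1>-\sqrt\lambda\,w_2\ge\max\Big\{\max_{\text{pool }2}X_i,\;X+g\Big\}.\tag{2}$$
An episode with no opening is then worth at most $Z$, while the optimal worth is $Z+\frac12\sum_jB_j$. Using $E_6$ and (1),
$$\mathcal{BR}_\phi(T)\ge\frac12\cdot\frac N2\cdot J\,\frac{gp}4=\Omega\Big(\frac{L\sqrt{SAT}}{\lambda^{9/2}}\Big).\qquad\blacksquare$$

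The reward noise entered only through $E_5$, which needs steps with mean and variance $O(J^2)$. The lower bound therefore also holds for Bernoulli rewards with the same means.

### A.1 Proof of dominance lemma 1

**Lemma 1.** *After a regular history, pushing is dominated at every lock state.*

*Proof.* The Q-values at a state are a common increasing affine function of the remaining payoffs, so we work with payoffs.

Let $Y_j$ be the optimal payoff on entering block $j$, with $Y_0=Z$. The fork in block $j$ is worth $U_j=\max\{Y_{j-1},X+j\}$, and
$$Y_j=\max\{U_j,\;Y_{j-1}+B_j-\tfrac12\}=\max\{Y_{j-1}+\tfrac12B_j,\;X+j\}.$$
Put $W_j=Z+\frac12\sum_{i\le j}B_i$. Induction gives $W_j\le Y_j\le\max\{W_j,X+j\}$. Hence leaving lock $j$, at any of its states, is worth exactly
$$U_j=\max\{W_{j-1},\;X+j\}.$$
After a push the agent either leaves later or opens the lock. The value $U'$ of pushing therefore satisfies
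$$U'\le\max\{U_j,Y_{j-1}+B_j\}-2\eta\le\max\{W_{j-1}+B_j,\;X+j\}-2\eta.$$

Let $F$ and $G$ be the posterior distribution functions of $Z$ and $X$, and let $q=\mathbb P^t(B_j=1)\le2p$. Condition on $\frac12\sum_{i<j}B_i=x$. For $y\in\mathbb R$, put $z=y-x$ and $r=j-x\in[0,g]$. Then
$$\mathbb P^t(U_j\le y\mid x)=F(z)G(z-r),$$
$$\mathbb P^t(U'+\eta\le y\mid x)\ge(1-q)F(z+\eta)G(z-r+\eta)+qF(z-1)G(z-r).$$
By Lemma 2 the second probability is at least the first. Averaging over $x$ proves dominance with margin $J\eta$. $\blacksquare$

### A.2 Proof of background risk lemma 2

**Lemma 2.** *After a regular history, for all $z\in\mathbb R$, $r\in[0,g]$ and $q\in[0,2p]$,*
$$(1-q)F(z+\eta)G(z-r+\eta)+qF(z-1)G(z-r)\ge F(z)G(z-r).$$

*Proof.* We may assume that the right side is positive. Let $F_i$ be the posterior distribution function of $X_i$. In pools 1 and 2 define
$$u_i=\frac{F_i(z+\eta)-F_i(z)}{F_i(z)},\qquad d_i=\frac{F_i(z)-F_i(z-1)}{F_i(z)}\le\mathbb P^t(X_i>z-1).$$
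In pool 3 define $u_i$ in the same way, with $z-r$ in place of $z$. Each $u_i$ is at least the probability in its numerator.

Let $u=\sum u_i$ over all pools, and let $d=1-F(z-1)/F(z)$, so that $d\le\min\{1,\sum d_i\}$. The ratio of the two sides of the lemma is at least $(1-q)(1+u)+q(1-d)$. It therefore suffices to prove
$$u\ge3pd.\tag{3}$$

**Case 1: $z\le0$.** A log-concave density has a log-concave distribution function [18], so $u_i$ is nonincreasing in $z$. For a light gamble in pool 1 this gives $u_i\ge\mathbb P^t(0<X_i\le\eta)$.

That event corresponds to an interval for $\zeta_i$ of length $\eta/w_1$ inside $[\theta,\theta+4\epsilon]$. By Lemma 3(c),
$$u\ge\frac M2\cdot\frac\eta{w_1}\,e^{-30}f_0(\theta)=\frac{e^{-30}\eta\epsilon}{20w_1}=\Omega(\lambda^{-3}).$$
The implied constant does not depend on $\gamma$. We fix $\gamma$ small enough that this is at least $3p$, which proves (3).

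For the other two cases, let $\hat x_i=b_\nu+w_\nu\hat\zeta_i$ and $\Delta_i=z-1-\hat x_i$ for $i$ in pool $\nu\in\{1,2\}$. By (R1) we have $\hat x_i\le-600\lambda$, so $\Delta_i\ge z+599\lambda$. Lemma 3(b) gives
$$d_i\le\exp\big(-\kappa_i\Delta_i^2/(2w_\nu^2)\big).\tag{4}$$
We also use $\eta/(5w_2)\ge\eta/(5w_3)\ge e^{-\lambda}$, which follows from $\sqrt g\le e^{\lambda/2}$.

**Case 2: $0<z\le3g$.** Call a gamble in pool $\nu\in\{1,2\}$ *steep* if $\kappa_i\Delta_i\ge w_\nu^2/4$. By (4), a steep gamble has $d_i\le e^{-\Delta_i/8}$. Hence
$$\sum_{\text{steep}}d_i\le2Me^{-z/8-74\lambda}\le e^{-z/8-73\lambda}.$$

Take one light gamble in pool 2. On $z<X_i\le z+\eta$ we have $0\le\zeta_i\le z/w_2+4\sqrt\lambda\le\sqrt m/2$, and
$$2\zeta_i^2\le4z^2/w_2^2+64\lambda\le z/8+64\lambda.$$
Lemma 3(c) gives $u\ge e^{-z/8-65\lambda}$. The steep gambles therefore contribute at most $u$ to $\sum d_i$.

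If $i$ is not steep, then $\Delta_i<w_\nu^2/8$. For $x\in[z-1,z+\eta]$ we have $0\le x-\hat x_i\le2\Delta_i$, and
$$0\le(x-b_\nu)/w_\nu\le2\sqrt\lambda+w_\nu/4\le\sqrt m/2.$$
By Lemma 3(a), the log-density of $X_i$ has slope at most $\frac43\cdot2\kappa_i\Delta_i/w_\nu^2\le\frac23$ in absolute value on this interval. The density thus varies by a factor less than 3 there, so $d_i\le3u_i/\eta$.

Altogether $d\le(1+3/\eta)u$. Since $3p(1+3/\eta)\le1$, we obtain (3).

**Case 3: $z>3g$.** If $z>w_2\sqrt m$, then $Z\le z-1$ surely and $d=0$. Otherwise (4) gives $d\le\exp(\lambda-z^2/w_2^2)$.

Take one light gamble in pool 3. On $z-r<X_i\le z-r+\eta$,
$$0\le\zeta_i\le\frac{z+2g+\eta}{w_3}\le\frac z{2w_2}\le\frac{\sqrt m}2.$$
Lemma 3(c) gives $u\ge\exp(-\lambda-z^2/(2w_2^2))$. Hence $d/u\le\exp(2\lambda-9g/200)\le1$, and (3) follows. $\blacksquare$

### A.3 Proof of Beta posterior lemma 3

**Lemma 3.** *Let $f$ be the posterior density of $\zeta$ for a gamble with statistics $n,D,\kappa,\hat\zeta$.*

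*(a) The density is log-concave, has mean $\sqrt mD/(2m+n+2)$, and satisfies*
$$(\log f)'(\zeta)=-\frac{\kappa(\zeta-\hat\zeta)}{1-\zeta^2/m}.$$

*(b) For $y\ge\hat\zeta$ and $x\ge0$, $f(y+x)\le f(y)e^{-\kappa x^2/2}$. Consequently $\mathbb P^t(\zeta>\hat\zeta+x)\le e^{-\kappa x^2/2}$.*

*(c) Suppose the gamble is light and $|D|\le3\epsilon\sqrt m$. Then $f(\zeta)\ge\frac15e^{-2\zeta^2}$ for $|\zeta|\le\sqrt m/2$, and $f\ge e^{-30}f_0(\theta)$ on $[\theta,\theta+4\epsilon]$.*

*Proof.* We have $f=f_0\Lambda/\int f_0\Lambda$, where
$$\Lambda(\zeta)=(1+\zeta/\sqrt m)^{(n+D)/2}(1-\zeta/\sqrt m)^{(n-D)/2}.$$
Part (a) follows by differentiation and the formula for the mean of a Beta distribution. To the right of $\hat\zeta$ it gives $(\log f)'\le-\kappa(\zeta-\hat\zeta)$, and integrating proves (b).

For (c), the inequality $\log(1+x)\le x$ gives $\Lambda(\zeta)\le e^{D\zeta/\sqrt m}$. Hence
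$$\int f_0\Lambda\le\tfrac34\sqrt\pi\,e^{D^2/(4m)}\le2.$$
Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $n/m\le\lambda^{-2}$. For $|\zeta|\le\sqrt m/2$ this yields
$$f(\zeta)\ge\tfrac12f_0(\zeta)\exp\big(-3\epsilon|\zeta|-\zeta^2/\lambda^2\big).\tag{5}$$
On this range $f_0(\zeta)\ge\frac12e^{-4\zeta^2/3}$, and $3\epsilon|\zeta|\le\zeta^2/2+9/(2\lambda)$. The first bound follows for large $\lambda$.

On $[\theta,\theta+4\epsilon]\subset[0,2\sqrt\lambda]$ we have $|(\log f_0)'|\le16\sqrt\lambda/3$, so $f_0\ge e^{-64/3}f_0(\theta)$. The remaining factor in (5) is at least $\frac12e^{-6-4/\lambda}$. This proves the second bound. $\blacksquare$

### A.4 Proof of Theorem 1(ii)

In each episode, the sampled MDP has the prior as its unconditional law. So $E_1$ fails for the true or the sampled MDP with probability at most $2e^{-3\lambda}$.

The loss in worth is always $O(g+w_3\max_i|\zeta_i|)$, which has root mean square $O(g+\sqrt{gM})=O(e^\lambda)$. By Cauchy–Schwarz, these failures contribute $O(1)$ per episode.

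Otherwise, by (2), Thompson sampling opens exactly the locks whose sampled value $B_j'$ is 1, leaves the others at once, and ends in pool 1. Its loss is then at most
$$4\sqrt\lambda\,w_1+\tfrac12\#\{j:B'_j\ne B_j\}.$$

Fix $j$, and put $q_t=\mathbb P^t(B_j=1)$, $v_t=q_t(1-q_t)$ and $\alpha_t=\mathbb P^t(E_1)$. The conditional probability that the sample satisfies $E_1$ and has $B'_j\ne B_j$ is $2\alpha_tv_t$. Lock $j$ is opened with conditional probability at least $\alpha_tq_t\ge\alpha_tv_t$.

By Bayes' rule, an opening multiplies the conditional mean of $\sqrt{v_t}$ by the Bhattacharyya coefficient of the two reward laws, which is $e^{-J^2/8}\le1-J^2/10$. Thus
$$\mathbb E^t\sqrt{v_{t+1}}\le\sqrt{v_t}-\alpha_tv_t^{3/2}J^2/10.$$
Summing gives $\sum_t\mathbb E\,\alpha_tv_t^{3/2}\le5/J^2$. By Hölder's inequality and $NJ^2=\Omega(g^2)$,
$$\sum_t\mathbb E\,\alpha_tv_t\le N\big(5/(NJ^2)\big)^{2/3}=O(Ng^{-4/3}).$$
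All $g$ locks together therefore contribute $O(N)$. The Bayes regret is $O(NJ\sqrt\lambda\,w_1)=O(\sqrt{SAT}\,\lambda^{3/2})$. $\blacksquare$

### A.5 Proof of Theorem 2

The policy respects dominance by Section 3.1. Let $\tilde V^t(s)=\tau\log\sum_ae^{\mathcal Q^t(s,a)/\tau}$, and set it to zero after the last layer. Jensen's inequality and the entropy bound for the Boltzmann policy give
$$\mathbb E^tV^\star(s)\le\tilde V^t(s)\le\sum_a\pi^t(s,a)\mathcal Q^t(s,a)+\tau\log A.$$
Lemma 1 of [1] states that, for $s$ in layer $l$ and $n=n^t(s,a)$,
$$\mathcal Q^t(s,a)\le\tau\log\mathbb E^te^{\mu(s,a)/\tau}+\frac{(L-l)^2}{2\tau(n\vee1)}+\sum_{s'}\mathbb E^tP(s'\mid s,a)\tilde V^t(s').$$
In the last layer this is an identity.

We next bound the reward term. Let $\hat\mu_n(s,a)$ be the average of the first $n$ rewards at $(s,a)$, generated in advance, and put
$$\Gamma=\sum_{s,a}\sum_{n=1}^N\exp\Big(\frac{n(\mu(s,a)-\hat\mu_n(s,a))^2}{4\sigma^2}\Big).$$
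Sub-Gaussianity bounds the mean of each term by $\sqrt2$, so $\mathbb E\log\mathbb E^t\Gamma\le\log(2SAN)$.

For $n=n^t(s,a)\ge1$, the inequality $|x|/\tau\le\sigma^2/(n\tau^2)+nx^2/(4\sigma^2)$ gives
$$\tau\log\mathbb E^te^{\pm(\mu-\hat\mu_n)/\tau}\le\frac{\sigma^2}{n\tau}+\tau\log\mathbb E^t\Gamma.$$
Add the two bounds, applying Jensen's inequality to the one with the minus sign, to obtain
$$\tau\log\mathbb E^te^{\mu/\tau}-\mathbb E^t\mu\le\frac{2\sigma^2}{n\tau}+2\tau\log\mathbb E^t\Gamma.$$
For $n=0$ the left side is at most $1/(8\tau)$, by Hoeffding's lemma.

By independence across layers, $\mathbb E^tV^{\pi^t}$ is the value of $\pi^t$ in the MDP $(\mathbb E^t\mu,\mathbb E^tP)$. That MDP also gives the conditional law of the states and actions in episode $t$. Unroll the inequalities along each episode, and note that the terms $1/(n\vee1)$ sum to at most $SA(2+\log N)$. This gives
$$\mathcal{BR}_\phi(T)\le3\tau T\log(2SAN)+\frac{L^2+4\sigma^2}{2\tau}SA(2+\log N).$$
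Substituting $\tau$ and using $2(2+\log N)\le3\log(2SAN)$ completes the proof. $\blacksquare$

### A.6 Proof of Theorem 3

Put
$$\Delta=\sqrt{\frac{LSA\log A}N}\le\frac1L,\qquad\tau_0=\frac\Delta{\log A},\qquad n_0=\frac{L^2}{16\tau_0}\ge1,$$
and let $R_0=NL\Delta=L\sqrt{SAT\log A}$, so that $R_0\le N$.

The prior is a point mass on the following MDP. The first layer has $S_1=S-L+1\ge S/2$ equally likely states, and every later layer has one state. Action 1 has mean reward 1 in the first layer and $\Delta$ in later layers. The other actions, which we call *mistakes*, have mean reward 0.

Transitions do not depend on the action, so the K-values at a state differ only through rewards and bonuses. Let $R$ be the Bayes regret, and let $e_s$ be the total number of mistakes at $s$. Call an episode *hot* if $\tau_t>\tau_0$, and *cold* otherwise.

**Hot episodes.** Fix $s$ beyond the first layer. Action 1 is played at most $e_s$ times while its count is below that of another action. At all other times its bonus is the smallest. In a hot episode its probability is then at most $e^{\Delta/\tau_0}=A$ times that of each other action, and so at most twice the probability of a mistake.

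Counting the mistakes as well, the expected number of hot episodes is at most $4\mathbb Ee_s$. Averaging over the $L-1$ later states bounds it by
$$\frac{4R}{(L-1)\Delta}\le\frac{6NR}{R_0}.$$

**Cold episodes.** Fix $s$ in the first layer. Call a visit *early* if fewer than $(A-1)n_0$ mistakes have been made at $s$ so far. At an early visit, the least-played action other than action 1 has a count $n'$ with $n'\vee1\le n_0$.

If the episode is cold and action 1 has count at least $2(n'\vee1)$, the other action's bonus is larger by at least $(L-1)^2/(4\tau_0n_0)\ge1$. A mistake is then at least as likely as action 1. Action 1 is played at most $2e_s+2$ times with a smaller count. The expected number of early cold visits is therefore at most $4\mathbb Ee_s+2$.

By Markov's inequality, the expected number of visits that are not early is at most
$$\frac N{S_1}\cdot\frac{\mathbb Ee_s}{(A-1)n_0}\le\frac{64N\,\mathbb Ee_s}{R_0}.$$

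Over the first layer, $\sum_s\mathbb Ee_s\le R$. Adding the hot and cold episodes gives
$$N\le\frac{6NR}{R_0}+4R+2S+\frac{64NR}{R_0}\le\frac{74NR}{R_0}+\frac N2,$$
and hence $R\ge R_0/148$. $\blacksquare$
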